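# The Heat Cost of Time Reversal in Self-learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine trained by Hamiltonian Echo Backpropagation reverses its momenta twice per step. This operation is not canonical, and it has been taken to require dissipation. We determine how much dissipation an approximate reversal requires. Consider a quantum pulse of $n$ photons in two modes, interacting unitarily with any finite thermal bath that absorbs a mean heat of at most $Q$. We prove that the least mean number of wrongly reversed photons is $(\tfrac12+o(1))\ln\min\{n,k_BT/Q\}$ as this minimum grows. Thus a closed device can reverse all but about $\tfrac12\ln n$ photons, and it cannot do better. In classical mechanics, one pulse of a periodic potential reverses the motion to any accuracy. With this mirror and ideal work sources, any lossless, time-reversible classical core with bounded derivatives can be trained, in the limit of slow operation, at the Landauer bound for the entire run.

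## I. Introduction

Much of the interest in physical learning machines comes from the hope that they will need less energy than digital ones. Lossless dynamics is especially attractive, since a conservative medium can perform many nonlinear operations without consuming anything. López-Pastor and Marquardt showed that such a medium can also train itself [1]. Their procedure, Hamiltonian Echo Backpropagation (HEB), perturbs the output, reverses all momenta and lets the fields return through the medium. It yields the gradient for any time-reversible Hamiltonian, which need not be known. Time-reversal mirrors remain central to later schemes for nonlinear dynamics [2,3].

The mirror, however, appears to bring dissipation back. Momentum reversal changes the sign of the Poisson brackets, so no Hamiltonian generates it. The parametric mirror of Ref. [1] uses an ancilla, which is left with twice the energy of the pulse and must be erased. This is one reason why that work assigns to every training step an unavoidable energy proportional to $N+M$, the number of input modes plus the number of parameters.

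Learning does not need an exact reversal, and the argument from Poisson brackets puts no price on an approximate one. In this work we find that price. For a quantum pulse it is a trade-off between heat and noise, which we determine asymptotically with its sharp constant. In classical mechanics the price is zero. We use this to show that the work consumed by an ideal classical HEB machine need not grow with the number of training steps.

We first define mirrors and state the results. We then treat the classical machine, analyze the quantum mirror, and discuss the limits of both results.

## II. Time-reversal mirrors

### Definitions: noise and heat

A *pulse* consists of $n$ photons in two modes of equal frequency, for example a signal and its phase reference. It is a spin $j=n/2$ with operators $\mathbf J$. Its classical state is a unit vector $\mathbf e$, represented by the coherent state $|\mathbf e\rangle$ in which all photons occupy the same mode. Phase conjugation flips $J_y$. Followed by a half-turn about the $y$ axis, which is passive linear optics, it sends $\mathbf e$ to $-\mathbf e$. We take this as the target.

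A *mirror* consists of a finite-dimensional bath with arbitrary Hamiltonian $H_B$, initially in its Gibbs state $\rho_B$, and a unitary $U$ on pulse and bath. This is the standard setting for Landauer's principle [4]. Every auxiliary system counts as part of the bath, so the preparation of cold ancillas is paid for.

For a uniformly random input $|\mathbf e\rangle$, we define two quantities.

- The *heat* $Q$ is the mean increase of $H_B$. It equals the work supplied.
- The *noise* $\nu$ is the mean of $j+\mathbf e\cdot\mathbf J$ at the output. It counts the photons that leave in the wrong mode.

Let $\nu_*(n,Q)$ be the infimum of the noise over mirrors with heat at most $Q$. We set $k_BT=1$ throughout.

### Earlier limits on phase conjugation

Quantum phase conjugation always adds noise [5,6]. With unlimited dissipation, the optimum for our pulse is the universal NOT gate, with $\nu=n/(n+2)$ [7]. Ancilla-free devices are known for certain phase-covariant tasks [8], and some unital channels are known to have no realization with a maximally mixed environment [9]. These results do not give the noise attainable at a prescribed heat.

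The logarithm that we find is related to the Balian–Low theorem [10,11] and to the slow decay of Wannier functions in Chern bands [12,13], where phase vortices obstruct localization. Those results concern localized bases, whereas we must allow every unitary and every bath. Our lower bound develops the eigenvalue count used for almost commuting spin matrices [14].

### The thermodynamics of learning

The second law bounds the cost of learning by the information acquired [15]. A fully specified algorithm can be run reversibly [16,17]. For physical networks, the dissipation of training has been studied in energy-based models [18,19]. The passive annealing of Ref. [18], for instance, exceeds the information bound by three to four orders of magnitude.

Our core is an unknown dynamical system. It distorts the thermal fluctuations of its input in an unknown way, and a reversible machine must undo that distortion too.

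## III. Overview of the results

**Theorem 1 (noise and heat).**

*(a) Every mirror with $Q=0$ has $\nu\ge\frac12\ln n-4$. There is a unitary acting on the pulse alone with $\nu\le(\frac12+o(1))\ln n$.*

*(b) Let $\Lambda=\min\{n,1/Q\}$. As $\Lambda\to\infty$,*
$$\nu_*(n,Q)=\left(\tfrac12+o(1)\right)\ln\Lambda .\tag{1}$$

For large $\nu$, a mirror with noise $\nu$ at arbitrarily high intensity therefore needs the heat $k_BT\,e^{-(2+o(1))\nu}$, and this heat suffices. The lower bounds also hold for each of several independent pulses reversed jointly, with $Q$ the total heat, because the other pulses can be counted as part of the bath.

The classical result needs the following.

**A reversible core.** The fields $\Phi=(q,p)\in\mathbb R^{2(N+M)}$ are transformed by a canonical map $F$ with $\mathcal TF\mathcal T=F^{-1}$, where $\mathcal T(q,p)=(q,-p)$. The map is $C^2$, with bounded first and second derivatives.

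**A training set.** There are finitely many inputs $x_i$. Their cost functions $C_i(\Phi)\in[0,1]$ are $C^2$, with bounded first and second derivatives.

**A register.** The parameters are the angles $\theta$ of $M$ rotors with momenta $\pi_\theta$. A smooth function $f(\theta)$ gives the learning field that they launch.

**A thermal start.** The machine starts in equilibrium for $H_0=|\pi_\theta|^2/2+|\Phi|^2/2\sigma^2$. In particular, $\theta$ has the uniform law $\rho_0$.

The objective is the cost averaged over samples and over the thermal field $\xi$:
$$\bar C(\theta)=\mathbb E_{i,\xi}\,C_i\big(F(\xi+x_i+(f(\theta),0))\big).$$
Write $\rho_\lambda\propto e^{-\lambda\bar C}\rho_0$, and let $D$ denote relative entropy. The *work* $W$ is the mean net energy supplied by all external operations.

**Theorem 2 (reversible self-learning).** *Under these assumptions, run the protocol of Sec. IV B for $K$ steps of size $h\le1$, with strengths $\lambda_k\in[0,\lambda]$.*

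*(a) Given $\theta_k$, step $k$ gives $\pi_\theta$ a kick of mean $-\lambda_kh\nabla\bar C(\theta_k)+O(h^2)$ and mean square $O(h^2)$. Moreover,*
$$W=\sum_{k<K}\lambda_k\,\mathbb E\big[\bar C(\theta_k)-\bar C(\theta_{k+1})\big]+O(Kh^2).\tag{2}$$
*The constants depend on the machine and on $\lambda$, but not on $K$ or $h$.*

*(b) Hold the strength at $\lambda/r,2\lambda/r,\dots,\lambda$, for $t/h$ steps each. Let $h\to0$, then $t\to\infty$, then $r\to\infty$. The final law $\rho$ of $\theta$ and the total work obey*
$$D(\rho\|\rho_\lambda)\to0,\qquad W\to D(\rho_\lambda\|\rho_0).$$
*This is the least work with which the second law allows $\rho_\lambda$ to be prepared.*

Neither the operations nor the schedule depend on $F$. At a fixed training time $Kh$, the excess term in Eq. (2) decreases as more echoes are used.

## IV. Hamiltonian Echo Backpropagation with a closed mirror

### A. The mirror

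Half an oscillation in a harmonic well reverses the momentum and reflects the position about the bottom of the well. With many narrow wells, the position hardly changes. Retroreflector arrays imitate phase conjugation on the same principle [20].

For each degree of freedom, and for $\delta\le1$, we apply
$$H=\frac{p^2}{2}+\frac{\Omega^2}{2}\operatorname{dist}(q-q_0,\delta\mathbb Z)^2,\qquad \Omega=\frac2{\delta^2},\tag{3}$$
for a time $\pi/\Omega$. The offset $q_0$ is uniform in $[0,\delta]$. For every offset, the flow is defined outside a null set and preserves phase-space volume.

**Lemma 1.** *The deviation $\zeta$ of the output from $(q,-p)$ satisfies $|\zeta|\le\delta+12|p|$. On averaging over the offset,*
$$|\mathbb E\zeta|+\mathbb E|\zeta|^2=O\big(\delta^2(1+p^4)\big).$$

*Proof.* The displacement $y$ from the nearest minimum is uniform in $[-\delta/2,\delta/2]$. Put $a^2=y^2+p^2/\Omega^2$. If $a<\delta/2$, the particle stays in its well and $\zeta=(-2y,0)$. This event is symmetric in $y$, and its complement has probability at most $\delta^2p^2$.

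If $a>\delta/2$, define $\psi$ by $\cos\psi=\delta/2a$, so that $\sin\psi\le|p|/\Omega a$. In the time $(\pi-2\psi)/\Omega$ the particle moves by one lattice period and recovers its momentum. During the remaining time $2\psi/\Omega$ the force is at most $\Omega^2\delta/2$. The momentum then changes by at most $\psi\Omega\delta\le\pi|p|$, and the position by at most $(\pi/\Omega)(1+\pi)|p|$. Both claims follow. ∎

### B. Steps of the protocol

Set $\delta=h$ and $\epsilon=\lambda_kh$. All samples and offsets are drawn independently.

1. **Loading.** Apply the Hamiltonian $f(\theta)\cdot p$ for unit time, which shifts $q$ by $f(\theta)$. Then displace the field by a random input $x_i$.
2. **Forward pass and error signal.** Apply $F$, followed by the Hamiltonian $C_i$ for a time $\epsilon$.
3. **Echo.** Apply the mirror, then $F$, then the mirror again.
4. **Unloading.** Apply the inverse of step 1.
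5. **Contact with the bath.** The field returns to equilibrium. For a time $h$, the register follows $d\theta=\pi_\theta dt$ and $d\pi_\theta=-\pi_\theta dt+\sqrt2\,dB_t$.

Steps 1–4 are treated as instantaneous for the register. The register is never time-reversed, and ordinary friction replaces the decay step. The resulting algorithm is a form of stochastic-gradient Hamiltonian dynamics [21].

### C. Energy balance

Put $c_i=C_i\circ F$. With ideal mirrors, steps 2 and 3 conjugate the cost pulse by $F$. Since $F$ is canonical, the result is the flow of $c_i$ for a time $\epsilon$. This is the echo identity underlying Ref. [1].

Now let $\zeta_1,\zeta_2$ be the errors of the two mirrors. Steps 1–4 change the initial field $\xi$ by
$$\Delta\xi=\epsilon\,(\partial_pc_i,-\partial_qc_i)+\mathcal T\,DF\,\zeta_1+\zeta_2+O(\epsilon^2+|\zeta_1|^2),$$
where $DF$ is evaluated on the ideal echo. The fields reaching both mirrors have size $O(1+|\xi|)$. By Lemma 1, the average over offsets gives
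$$\mathbb E\Delta\xi=\epsilon\,(\partial_pc_i,-\partial_qc_i)+O(h^2),\qquad \mathbb E|\Delta\xi|^2=O(h^2),$$
with a factor $1+|\xi|^4$ in the errors. This factor has a finite Gaussian average. Loading and unloading together change $\pi_\theta$ by $Df(\theta)^{\mathsf T}\Delta p$, which proves the claims about the kick.

The work done on the field is $\mathbb E(2\xi\cdot\Delta\xi+|\Delta\xi|^2)/2\sigma^2$. Its first-order part vanishes by Gaussian integration by parts, because a Hamiltonian vector field has no divergence. This work is therefore $O(h^2)$.

A kick raises $\mathbb E|\pi_\theta|^2$ to at most $(1+h/2)\mathbb E|\pi_\theta|^2+O(h)$. Step 5 multiplies it by $e^{-2h}$ and adds $O(h)$. Hence it stays bounded uniformly in $k$, and the work done on the register is
$$-\lambda_kh\,\mathbb E[\pi_\theta\cdot\nabla\bar C]+O(h^2).$$
Step 5 changes $\mathbb E\bar C$ by $h\,\mathbb E[\pi_\theta\cdot\nabla\bar C]+O(h^2)$. Summing over the steps proves Eq. (2).

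### D. The slow limit

Compare the register with the Langevin process in the potential $\lambda_k\bar C$, driven by the same Brownian motion. Each kick has bias $O(h^2)$ and variance $O(h^2)$. By Gronwall's inequality, the two processes differ by $O(h)$ in mean square on any fixed time interval.

The Gaussian average makes $\bar C$ smooth. For a smooth potential on a torus, the Langevin process converges to its Gibbs law in total variation, uniformly over initial laws with bounded second moment [22].

Let $c(u)$ be the mean of $\bar C$ under $\rho_u$. It is nonincreasing and lies in $[0,1]$. As $h\to0$ and then $t\to\infty$, Eq. (2) gives
$$W\to\frac\lambda r\sum_{l=0}^{r-1}c(l\lambda/r)-\lambda c(\lambda).$$
This differs by at most $\lambda/r$ from
$$\int_0^\lambda c(u)\,du-\lambda c(\lambda)=D(\rho_\lambda\|\rho_0).$$

A volume-preserving operation changes the relative entropy to equilibrium by exactly its work, and contact with the bath cannot increase it. Thus $W\ge D(\rho\|\rho_0)$ for every process made of such operations. This is the optimality claim. It also gives
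$$D(\rho\|\rho_\lambda)\le W+\lambda\,\mathbb E_\rho\bar C-\int_0^\lambda c(u)\,du\to0,\tag{4}$$
which completes the proof of Theorem 2. ∎

The second law holds separately for each sequence of samples and offsets. Equation (4) therefore also bounds the average, over such sequences, of the conditional relative entropy. The random choices can be fixed in advance and do not act as a hidden entropy sink.

## V. Analysis of the quantum mirror

### A. The noise as a matrix norm

We write $\bar\jmath=j+\frac12$ and $R=1\otimes\rho_B^{1/2}$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For any spin $s$ with operators $\mathbf S$, coherent states satisfy [23]
$$(2s+1)\,\mathbb E_{\mathbf e}|\mathbf e\rangle\langle\mathbf e|=1,\qquad (2s+1)(s+1)\,\mathbb E_{\mathbf e}\,\mathbf e\,|\mathbf e\rangle\langle\mathbf e|=\mathbf S.\tag{5}$$
Applied to the pulse, this gives
$$\nu=j+\frac{\operatorname{Tr}(R^2\,\mathbf J\cdot U^\dagger\mathbf JU)}{(j+1)(2j+1)}.$$
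Since $\mathbf J^2=j(j+1)$, we obtain
$$(n+1)(n+2)\,\nu=\sum_{a=x,y,z}\|(J_aU+UJ_a)R\|_2^2.\tag{6}$$
For a channel with Kraus operators $K_i$, the right side is $\sum_{a,i}\|J_aK_i+K_iJ_a\|_2^2$.

Decompose $U=\sum_\omega U_\omega$ with $[H_B,U_\omega]=\omega U_\omega$, and put $P(\omega)=\|U_\omega R\|_2^2/(n+1)$. Then $\sum\omega P=Q$. Because $RU_\omega=e^{-\omega/2}U_\omega R$, unitarity gives $\sum P=1$ and the Jarzynski identity $\sum e^{-\omega}P=1$. Hence
$$Q=\sum_\omega P(\omega)\,(\omega-1+e^{-\omega}).\tag{7}$$

### B. The lower bound at zero heat

If $Q=0$, Eq. (7) shows that $U$ commutes with $H_B$. We may treat each energy eigenspace separately, so the bath is maximally mixed. Let $\operatorname{tr}$ be the trace divided by the dimension of the bath.

Put $\mathbf X=\mathbf J+U^\dagger\mathbf JU$ and $G(x)=\mathbb E_{\mathbf e}\operatorname{tr}(\mathbf e\cdot\mathbf X-x)_+$, where the subscript denotes the positive part. Averaging over $\pm\mathbf e$ gives
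$$\operatorname{tr}\mathbf X^2=12\int_0^\infty G(x)\,dx.\tag{8}$$
We will show that errors are forced at every scale $x$ between $\sqrt n$ and $n$.

Introduce an auxiliary integer spin $s\le j$, as a mathematical probe. By Eq. (5),
$$\mathbf S\cdot\mathbf X-(s+1)x\le B:=(2s+1)(s+1)\,\mathbb E_{\mathbf e}\,|\mathbf e\rangle\langle\mathbf e|\otimes(\mathbf e\cdot\mathbf X-x)_+ .\tag{9}$$
Here $B\ge0$ and $\operatorname{tr}B=(2s+1)(s+1)G(x)$.

Let $\mathsf N$ take the value $m$ on the subspace of total spin $j+m$, for $m=-s,\dots,s$. Addition of angular momenta gives
$$\mathbf S\cdot\mathbf J=\bar\jmath\,\mathsf N+\tfrac12\big(\mathsf N^2-s(s+1)\big).\tag{10}$$
The multiplicities $2(j+m)+1$ are not symmetric in $m$, so no unitary can turn $\mathsf N$ into $-\mathsf N$. The mismatch is
$$k:=2\operatorname{tr}\mathsf N=\tfrac43\,s(s+1)(2s+1).$$

Set $\mathsf N'=-U^\dagger\mathsf NU$ and $\tau=(s+1)(x+s)/\bar\jmath$. Equations (9) and (10) imply $\mathsf N-\mathsf N'-\tau\le B/\bar\jmath$. We now follow a standard proof of Lidskii's inequality [24].

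The matrix $\mathsf N'+\tau+B/\bar\jmath$ dominates both $\mathsf N$ and $\mathsf N'+\tau$, so its ordered eigenvalues dominate theirs. Let $d_i$ be the differences of the ordered eigenvalues of $\mathsf N$ and $\mathsf N'$. Summing gives $\operatorname{Tr}B/\bar\jmath\ge\sum_i(d_i-\tau)_+$. The $d_i$ are integers, so $(d_i-\tau)_+\ge(1-\tau)d_i$ for $0\le\tau\le1$. Thus $\operatorname{tr}B\ge\bar\jmath(1-\tau)k$, which holds trivially for $\tau>1$ as well. Equivalently,
$$G(x)\ge\tfrac43\,s\,\big[\bar\jmath-(s+1)(x+s)\big].$$

We may assume $\bar\jmath\ge4$, since the claim is otherwise trivial. For $\sqrt{\bar\jmath}\le x\le\bar\jmath/2$, choose $s=\lfloor\bar\jmath/2x\rfloor$. Then
$$\tfrac34G(x)\ge\frac{\bar\jmath^2}{4x}-x-\frac{\bar\jmath}2-\frac{\bar\jmath^3}{4x^3}.$$
Integration yields $\operatorname{tr}\mathbf X^2\ge2\bar\jmath^2\ln\bar\jmath-(8+4\ln2)\bar\jmath^2$. By Eq. (6), $\nu\ge\frac12\ln n-4$.

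For $Q>0$ the trace carries thermal weights, and eigenvalues can no longer be counted in this way. Appendix A proves the lower bound in Eq. (1) by a winding argument.

### C. A mirror that attains the bound

Label the eigenstates of $J_z$ by $x=0,\dots,n$, so that $J_+|x-1\rangle=w_x|x\rangle$ with $w_x^2=x(n+1-x)$. Phase conjugation should preserve the position $x$ and reverse the direction of hopping. For a matrix $K$, extended by zero to $\mathbb Z^2$, the two errors are measured by
$$\mathcal R(K)=\sum_{x,y}(y-x)^2|K_{yx}|^2,\qquad \mathcal D(K)=\sum_{x,y}|K_{y-1,x}-K_{y,x-1}|^2.$$
Appendix B proves the following.

**Lemma 2.** *Let $\ell$ be even and $m\ge2$, with $m/\ell$ in a fixed compact subset of $(0,\infty)$. Let $0\le\varrho\le\frac14$ and $\Gamma=\ln\min\{\ell,1/\varrho\}$. On an interval of $(2m-1)\ell$ sites there are matrices with $K_0^\dagger K_0+K_1^\dagger K_1=1$, $\|K_1\|_2^2=O(\varrho^2\ell^2)$, and*
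$$\sum_i\mathcal D(K_i)\le\frac{4m}{\ell}\big(\Gamma+O(\Gamma^{3/4})\big),\qquad \sum_i\mathcal R(K_i)\le m\ell^3\big(\Gamma+O(\Gamma^{3/4})\big).$$

A Kraus operator $K$, followed by the half-turn about $y$, contributes to Eq. (6) the amount
$$\begin{aligned}&\|[J_z,K]\|_2^2+\tfrac12\|J_+K-KJ_-\|_2^2+\tfrac12\|J_-K-KJ_+\|_2^2\\&\quad=\mathcal R(K)+\sum_{x,y} w_xw_y|K_{y-1,x}-K_{y,x-1}|^2\\&\qquad+\tfrac12\sum_{x,y}(w_x-w_y)^2\big(|K_{y-1,x}|^2+|K_{y,x-1}|^2\big).\end{aligned}$$
This expression is additive over diagonal blocks supported on disjoint intervals. Suppose that $w_x=(1+O(\eta))w$ on one such interval. Since $1+(dw_x/dx)^2=\bar\jmath^2/w_x^2$, that block contributes at most
$$(1+O(\eta))\Big[\frac{\bar\jmath^2}{w^2}\big(\mathcal R(K)+\|K\|_2^2\big)+w^2\mathcal D(K)\Big].\tag{11}$$

Fix a small $\eta$, and tile the chain from the middle towards both ends. When $x\ge\sqrt n$ sites remain on one side, take $\ell$ to be the even integer nearest to $\sqrt{2w_x^2/\bar\jmath}$, and take $m=\lfloor\eta x/2\ell\rfloor$. Then $m/\ell\asymp\eta$, and Lemma 2 applies to the next $(2m-1)\ell$ sites.

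Each of the two terms in Eq. (11) has leading value $2\bar\jmath m\ell\,\Gamma$, for a total of $2\bar\jmath\,\Gamma$ per site. On the $O(\sqrt n)$ sites left at the ends we use the identity, at a cost $O(n^2)$. Therefore
$$\nu\le(1+O(\eta)+o(1))\ln\min\{\sqrt n,1/\varrho\}.\tag{12}$$
For $\varrho=0$, the operator $K_0$ is unitary. Letting $\eta\to0$ proves the upper bound in part (a), and in part (b) for $Q\le1/n$.

For $\varrho>0$, the channel is realized with one qubit that starts in its ground state. It becomes excited with probability at most $p=C_\eta\varrho^2$. Give this qubit the gap $\ln(1/p)$.

To prepare it, swap it successively with thermal qubits of gaps $\ln(1/p)+l$, for $l=1,\dots,\lceil\ln n\rceil$. This takes work at most $\sum_l l\,pe^{1-l}<3p$. The remaining excitation probability is below $1/n$ and adds at most one to $\nu$. The total heat is at most $p(3+\ln(1/p))$. Choosing $p=Q/\ln^2Q$ in Eq. (12), and then letting $\eta\to0$, proves the upper bound in Eq. (1).

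### D. The quantum echo

The closed mirror is accurate enough for learning. We surround it by a uniformly random rotation and its inverse, which leaves $\nu$ unchanged.

**Corollary.** *Consider a fixed number of pulses, initially coherent. Let the core and cost Hamiltonians equal $j$ times fixed polynomials of degree at most two in the variables $\mathbf J_i/j$, with a time-reversible core. After one HEB echo with closed mirrors, each $\mathbf J_i/j$ differs from its value in the ideal classical echo by $O(\ln n/n)$ in mean square.*

*Proof.* We use Pickl's counting method [25]. Let $\mathbf e_i(t)$ be the classical trajectory, and put $\mathcal N_i=j-\mathbf e_i\cdot\mathbf J_i$ and $\delta\mathbf J_i=\mathbf J_i-j\mathbf e_i$. Then $\delta\mathbf J_i^2=j(2\mathcal N_i+1)$.

In $d\mathcal N_i/dt$, the part of the Hamiltonian linear in $\delta\mathbf J$ cancels the motion of $\mathbf e_i$. What remains is $1/j$ times a quadratic form in $\delta\mathbf J$. By Gronwall's inequality, each pass and the cost pulse multiply $\sum_i\langle\mathcal N_i+1\rangle$ by a bounded factor.

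By rotation covariance, the randomized mirror maps the operator $\mathbf J$ to $-(1-\nu/j)\mathbf J$. It therefore raises each $\langle\mathcal N_i\rangle$ by at most $\nu=O(\ln n)$, even in entangled states. ∎

The gradient imprinted by an error signal of strength $\epsilon$ thus has root-mean-square error $O(\epsilon+\epsilon^{-1}\sqrt{\ln n/n})$.

## VI. Implementation considerations

**Scaling of the work.** Let $L_C$ be a Lipschitz constant of $\bar C$. Suppose that a mean cost of $\min\bar C+\alpha$ is wanted and that the untrained machine does not achieve it. The uniform law on a cube of half-side $\alpha/(L_C\sqrt M)$ around a minimizer meets this target. Among all laws that meet it, a Gibbs law has the least relative entropy to $\rho_0$. Theorem 2 then gives a limiting total work of at most
$$M\,k_BT\,\ln\frac{\pi L_C\sqrt M}{\alpha}.$$
This is a statement about energy. Equilibration in a nonconvex landscape can take exponentially long. Equation (2) holds whether or not the machine equilibrates.

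**Mirrors.** Reference [1] notes that mechanical variables store parameters well but are hard to reverse without measurement and feedback. Equation (3) reverses them with a preset potential. The optimal quantum mirror is explicit but strongly nonlinear, and we do not give an efficient optical circuit for it.

**What is counted.** We assume a lossless core and drives that recover the energy returned to them. Theorem 2 is classical. Theorem 1 counts the heat of the mirror alone, and the noise that it leaves must eventually be removed. We therefore do not claim that a complete quantum machine reaches the Landauer bound.

## VII. Conclusions

The fact that time reversal is not canonical does not set an energy cost per classical training step. An approximate closed mirror suffices, and an unknown reversible core can then be trained at the cost of the information stored in its parameters. For a quantum pulse the obstruction survives as the noise $\frac12\ln\min\{n,k_BT/Q\}$. It remains to be seen how closely simple nonlinear devices can approach this limit.

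## Appendix A: The lower bound with a thermal bath

Fix a small $\gamma>0$ and let $\Lambda\to\infty$. We may assume $\nu\le\ln\Lambda$. Put $L=\lceil C_\gamma\ln\Lambda\rceil$, with $C_\gamma$ large. In this appendix, $\lesssim$ and $\tilde O$ hide constants that depend on $\gamma$, as well as fixed powers of $L$.

Take $x$ and the probe spin $s$ such that
$$\sqrt{\bar\jmath}\,\Lambda^{\gamma}\le x\le\sqrt{\bar\jmath}\,\Lambda^{1/2-\gamma},\qquad s=\lfloor\bar\jmath/2x\rfloor.\tag{A1}$$
Define $\mathsf N$, $k$ and $\tau$ as in Sec. V B, and let $d=(2s+1)(n+1)$. Uniformly in this range,
$$s\to\infty,\qquad\tau\to\tfrac12,\qquad Qd\le d/\Lambda=O(\Lambda^{-2\gamma}s^3).\tag{A2}$$

**Removing large energy transfers.** Choose a smooth, even, positive-definite function $b$, supported in $[-1,1]$, with $b(0)=1$. Set $V=\sum_\omega b(L\omega)U_\omega$. This is an average of the unitaries $e^{itH_B}Ue^{-itH_B}$, so $\|V\|\le1$.

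Equation (7) bounds $\sum P(\omega)(1+e^{-\omega})\min\{\omega^2,1\}$ by $O(Q)$. Also, $1-b(L\omega)^2\lesssim\min\{\omega^2,1\}$. With the probe included in the traces, it follows that
$$\operatorname{Tr}R^2(1-V^\dagger V),\quad\operatorname{Tr}R^2(1-VV^\dagger),\quad\|[R,V]\|_2^2\ \lesssim\ Qd.\tag{A3}$$
The entire function $e^{izH_B}Ve^{-izH_B}$ has exponential type at most $1/L$ and norm at most one on the real axis. The Phragmén–Lindelöf principle gives $\|R^{\pm1}VR^{\mp1}\|\le e^{1/2L}$.

Now let $X_a$ be the Hermitian part of $V^\dagger(J_aV+VJ_a)$. This product changes $H_B$ by at most $2/L$, and different energy transfers are orthogonal in $\|\cdot\|_2$. Hence Eq. (6) gives, on pulse and bath,
$$\operatorname{Tr}R^2\mathbf X^2\le e^{2/L}(n+1)(n+2)\,\nu.\tag{A4}$$
Define $G$ and $B$ from this $\mathbf X$, with $\operatorname{Tr}(R^2\,\cdot)$ in place of $\operatorname{tr}$. Equations (8) and (9) remain valid.

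Put $Y=\mathsf NV+V\mathsf N$, and let $A$ be the Hermitian part of $V^\dagger Y$. Equations (6), (9) and (10), together with $s^2\le n$, imply
$$A-\tau\le B/\bar\jmath,\qquad\|YR\|_2+\|RY\|_2\lesssim s^{3/2}.\tag{A5}$$
The partial trace of $\mathsf N$ over the probe is rotation invariant, so it is a multiple of the identity. With Eq. (A3), this gives $\operatorname{Tr}R^2A=(1-o(1))k$.

**Two rules for traces.** A *word* is a product of $O(L)$ factors $V$, $V^\dagger$ and $e^{it\mathsf N}$. Every word $Z$ satisfies $\|R^{\pm1}ZR^{\mp1}\|=O(1)$ and $\|[R,Z]\|_2\lesssim\sqrt{Qd}$.

Put $\mathcal E=s^{3/2}\sqrt{Qd}+Qd$. Consider the trace of a product of words, two factors $R$, and one factor $Y$ or $Y^\dagger$.

1. Moving one $R$ across a word changes the trace by $\tilde O(\mathcal E)$. Indeed, the difference contains $[R,Z]$. Bring the other $R$ next to $Y$ by conjugating the intervening words, and apply Cauchy–Schwarz.
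2. If the product also contains $1-V^\dagger V$ or $1-VV^\dagger$, its trace is $\tilde O(\mathcal E)$. To see this, move one $R$ next to that factor and the other next to $Y$. Then use Eqs. (A3) and (A5).

**A winding identity.** In the spirit of Ref. [26], consider the path of contractions
$$v_t=e^{-i\tau t}\,V^\dagger e^{it\mathsf N}Ve^{it\mathsf N},\qquad0\le t\le2\pi.$$
For any other operator, write $Z_t=e^{-it\mathsf N}Ze^{it\mathsf N}$. Differentiation gives
$$\dot v_t=iv_t\big((V^\dagger Y)_t-\tau\big)+ie^{-i\tau t}\,V^\dagger e^{it\mathsf N}(1-VV^\dagger)Ye^{it\mathsf N}.$$
For $1\le l\le L$, the two rules yield
$$\frac{d}{dt}\operatorname{Tr}R^2v_t^l=il\operatorname{Tr}\big[Rv_t^lR\,((V^\dagger Y)_t-\tau)\big]+\tilde O(\mathcal E).$$

We may replace $V^\dagger Y$ by $A$ in this formula. Their difference is $\frac12[\mathsf N,1-V^\dagger V]$, and cyclicity of the trace transfers the commutator to $v_t^l$. Rule 2 then applies, because
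$$[\mathsf N,v_t]=e^{-i\tau t}\big(Y^\dagger e^{it\mathsf N}V-V^\dagger e^{it\mathsf N}Y\big)e^{it\mathsf N}.$$

The spectrum of $\mathsf N$ consists of integers, so $v_{2\pi}=e^{-2\pi i\tau}v_0$. Also, $\operatorname{Tr}R^2v_0^l=d+\tilde O(Qd)$. Integrating over $t$, we find
$$\int_0^{2\pi}\frac{dt}{2\pi}\operatorname{Tr}\big[Rv_t^lR\,(A_t-\tau)\big]=-d\int_0^\tau e^{-2\pi ilu}\,du+\tilde O(\mathcal E).\tag{A6}$$
For $l=0$, the left side equals $(1-o(1))k-\tau d$.

**Conclusion.** On $\mathbb R/\mathbb Z$, convolve the indicator of $[\tau+\gamma,1-\gamma]$ with the probability density proportional to $\cos^{2L}\pi u$. The result is a trigonometric polynomial $\phi(u)=\sum_{|l|\le L}\phi_le^{-2\pi ilu}$, with $0\le\phi\le1$ and $\phi_0=1-\tau-2\gamma$. For large $C_\gamma$, it is at most $1/\Lambda$ on $[0,\tau]$.

By the Sz.-Nagy dilation theorem, the powers of a contraction are compressions of the powers of a unitary. Hence
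$$\phi[v_t]:=\phi_0+\sum_{l\ge1}(\phi_lv_t^l+\text{h.c.})$$
lies between $0$ and $1$. Combining Eqs. (A5) and (A6),
$$\frac{\operatorname{Tr}R^2B}{\bar\jmath}\ge\int_0^{2\pi}\frac{dt}{2\pi}\operatorname{Tr}\big[R\phi[v_t]R\,(A_t-\tau)\big]\ge(1-o(1))\phi_0k-\frac d\Lambda-\tilde O(\mathcal E).$$

By Eq. (A2), the last two terms are $o(k)$. Therefore $G(x)\ge(1-4\gamma-o(1))\,\bar\jmath^2/3x$ throughout the range (A1). Equations (8) and (A4) now give
$$\nu\ge(1-4\gamma-o(1))\left(\tfrac12-2\gamma\right)\ln\Lambda .$$
Letting $\gamma\to0$ proves the lower bound in Eq. (1). ∎

## Appendix B: Proof of Lemma 2

The idea is to interpolate between reflections about neighbouring lattice points. The interpolation contains phase vortices, whose energy produces the logarithm. The second Kraus operator removes their cores.

**The unitary.** For $u=0,\dots,\ell-1$, define the sites
$$\mathrm A_c(u)=2c\ell+u\quad(0\le c<m),\qquad \mathrm B_c(u)=2c\ell-1-u\quad(0<c<m).$$
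They cover the interval exactly once. Put $\mu_u=-1+2u/(\ell-1)$, which never vanishes, and $a=(1+\mu_u)/2$, $b=(1-\mu_u)/2$.

At fixed $u$, map the A sites to the B sites by $(M_u\psi)_c=a\psi_{c-1}-b\psi_c$. This is a Su–Schrieffer–Heeger chain [27]. Define
$$z(\mu,\kappa)=ae^{i\kappa}-b=e^{i\kappa/2}\big(\mu\cos\tfrac\kappa2+i\sin\tfrac\kappa2\big),\qquad\chi=z/|z|.$$
For $\kappa=\pi/m,\dots,(m-1)\pi/m$, the matrix $M_u$ has the singular value $|z|$. Its left and right singular vectors are $\sqrt{2/m}\,\sin\kappa c$ and $\sqrt{2/m}\operatorname{Im}(\chi e^{i\kappa c})$. Its polar factor is therefore
$$P_u(c,c')=g_u(c'-c)-g_u(c'+c),\qquad g_u(r)=\frac1{2m}\sum_\kappa\chi(\mu_u,\kappa)e^{i\kappa r},\tag{B1}$$
where the last sum runs over all $2m$ multiples of $\pi/m$ on the circle.

The kernel of $M_u$ is spanned by a nonnegative unit vector $\zeta_u(c)\propto a^cb^{m-1-c}$. Let $u'$ be the mirror image of $u$ within its own half of $\{0,\dots,\ell-1\}$. Let $Z$ send $\zeta_u$ to $\zeta_{u'}$ and vanish on the orthogonal complement of these vectors. With $P=\bigoplus_uP_u$, the matrix $O=P+P^{\mathsf T}+Z$ is orthogonal. If $\varrho\le1/\ell$, we take $K_0=O$ and $K_1=0$.

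**Vortex sums.** Put $z_0=\mu+i\kappa/2$, with $|\kappa|\le\pi$. Then $z=z_0+O(|z_0|^2)$ and $|z|\asymp|z_0|$. The derivatives of $\chi$ of order $l$ are $O(|z_0|^{-l})$, and
$$|\partial_\mu\chi|^2=\frac{\kappa^2}{4|z_0|^4}+O(|z_0|^{-1}),\qquad|\partial_\kappa\chi|^2=\frac{\mu^2}{4|z_0|^4}+O(|z_0|^{-1}).$$
Their integrals over $|z_0|\ge e^{-\Gamma}$ are $2\pi\Gamma+O(1)$ and $\pi\Gamma/2+O(1)$.

The grid has spacings $2/(\ell-1)$ and $\pi/m$, which are comparable. The derivative bounds allow us to replace sums of squared differences by integrals, with total error $O(1)$. Summing over the whole grid,
$$\begin{gathered}\sum|\Delta_\mu\chi|^2=\frac{4m}\ell\Gamma+O(1),\qquad\sum|\Delta_\kappa\chi|^2=\frac{\pi^2\ell}{4m}\Gamma+O(1),\\ \sum|\Delta^2_\kappa\chi|^2=O(1).\end{gathered}\tag{B2}$$

**The hopping error.** One step along an antidiagonal of $P$ changes $u$ by one and preserves $c,c'$. At the ends, $P_0(c,c')=-\delta_{cc'}$ and $P_{\ell-1}(c,c')=\delta_{c,c'+1}$. These entries join those of $P^{\mathsf T}$ without a jump.

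The vector $\sqrt{2/m}\operatorname{Im}(\alpha e^{i\kappa c})$ has norm $|\alpha|$ for every complex $\alpha$, because $\sum_{c=0}^{m-1}e^{2i\kappa c}=0$. Hence
$$\mathcal D(P+P^{\mathsf T})=2\sum_u\|P_{u+1}-P_u\|_2^2\le\frac{4m}\ell\Gamma+O(1).$$

**The position error.** Take $-m<r\le m$. On this range, $|e^{i\pi r/m}-1|^2$ is comparable to $r^2/m^2$ and equals $(\pi r/m)^2+O(r^4/m^4)$. Parseval's identity and Eq. (B2) give
$$\sum_{u,r}r^4|g_u(r)|^2=O(\ell^3),\qquad\sum_{u,r}r^2|g_u(r)|^2=\frac{\ell\,\Gamma}8+O(\ell).$$

Weight the squared entries in Eq. (B1) by $(c-c')^2$. The first term alone contributes at most $m\ell\Gamma/8+O(\ell^2)$. In the second term, at most $2|r|$ pairs have $c+c'\equiv r$ modulo $2m$, and each has $|c-c'|\le|r|$. By Cauchy–Schwarz, this term alone contributes at most $2\sum|r|^3|g_u(r)|^2=O(\ell^2\sqrt\Gamma)$.

Since $\mathrm B_c-\mathrm A_{c'}=2\ell(c-c')+O(\ell)$, the triangle inequality gives
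$$\mathcal R(P+P^{\mathsf T})\le m\ell^3\big(\Gamma+O(\Gamma^{3/4})\big).$$

**The zero modes.** For $\mu<0$, the vector $\zeta$ decays from $c=0$ with ratio $a/b\le1-|\mu|$. Thus $\sum_cc^2\zeta(c)^2$ and $\|\partial_\mu\zeta\|^2$ are $O(\mu^{-2})$. For $\mu>0$, the same holds from the other end. The indices $u$ and $u'$ belong to the same end, so
$$\mathcal D(Z)=O\Big(1+\sum_u(\ell\mu_u)^{-2}\Big)=O(1),\qquad\mathcal R(Z)=O\Big(\ell^2\sum_u\mu_u^{-2}\Big)=O(\ell^4).$$
Both $\sqrt{\mathcal D}$ and $\sqrt{\mathcal R}$ are seminorms. This proves the lemma for $\varrho\le1/\ell$.

**Removing the cores.** Let $\varrho>1/\ell$. Choose a smooth even function $0\le\beta\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $H_u=M_u+M_u^{\mathsf T}$ and
$$\varphi=\bigoplus_u\varphi_u,\qquad\varphi_u=\frac\pi2\,\beta(\mu_u/\varrho)\,\beta(H_u/\varrho).$$
Let $\Pi$ replace $u$ by $\ell-1-u$ on both kinds of site. Set $K_0=O\cos\varphi$ and $K_1=\Pi\sin\varphi$, so that $K_0^\dagger K_0+K_1^\dagger K_1=1$.

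In $K_0$, the function $\chi$ is multiplied by a smooth factor. Since $|\mu|\le|z|$, this factor is zero for $|z|\le\varrho/2$, and it is one for $|z|\ge\varrho$. The derivative bounds persist, and Eq. (B2) holds with $\Gamma=\ln(1/\varrho)$. The zero modes acquire scalar factors whose squared differences sum to $O(1)$. The estimates above therefore hold for $K_0$.

The operator $\sin\varphi_u$ is even in $H_u$, so it does not mix A and B sites. It is nonzero for only $O(\varrho\ell)$ values of $u$, away from the endpoints, and it has rank $O(\varrho\ell)$. It is a fixed smooth, compactly supported function of $\mu_u/\varrho$ and $H_u/\varrho$.

Its Fourier representation shows that consecutive values differ by $O(1/\varrho\ell)$ in operator norm, and that its commutator with the label $c$ has norm $O(1/\varrho)$. It follows that $\|K_1\|_2^2=O(\varrho^2\ell^2)$, $\mathcal D(K_1)=O(1)$ and $\mathcal R(K_1)=O(\ell^4)$. This completes the proofs of Lemma 2 and Theorem 1. ∎

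## References

1. V. López-Pastor and F. Marquardt, Phys. Rev. X **13**, 031020 (2023); arXiv:2103.04992.
2. G. Pourcel and M. Ernoult, *Learning long range dependencies through time reversal symmetry breaking*, arXiv:2506.05259.
3. C. Bösch, Y. Gediz, C. C. Wanjura and H. E. Türeci, *Unifying Physical Backpropagation*, arXiv:2608.11585.
4. D. Reeb and M. M. Wolf, New J. Phys. **16**, 103011 (2014).
5. C. M. Caves, Phys. Rev. D **26**, 1817 (1982).
6. N. J. Cerf and S. Iblisdir, *Phase conjugation of continuous quantum variables*, arXiv:quant-ph/0012020.
7. V. Bužek, M. Hillery and R. F. Werner, *Optimal manipulations with qubits: universal NOT gate*, arXiv:quant-ph/9901053.
8. F. Buscemi, G. M. D'Ariano and C. Macchiavello, arXiv:quant-ph/0606120.
9. U. Haagerup and M. Musat, Commun. Math. Phys. **303**, 555 (2011).
10. S. Nitzan and J.-F. Olsen, *A quantitative Balian–Low theorem*, arXiv:1205.0163.
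11. *Orthogonality is free, lattices are not: A sharp Balian–Low theorem via Zak vortices*, arXiv:2612.43835.
12. D. Monaco, G. Panati, A. Pisante and S. Teufel, Commun. Math. Phys. **359**, 61 (2018).
13. J. Lu and K. D. Stubbs, arXiv:2107.10699.
14. M.-D. Choi, Proc. Amer. Math. Soc. **102**, 529 (1988); M. B. Hastings and T. A. Loring, J. Math. Phys. **51**, 015214 (2010).
15. S. Goldt and U. Seifert, *Stochastic thermodynamics of learning*, arXiv:1611.09428.
16. C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).
17. H. Zhao, Y. Zhang and J. Preskill, arXiv:2504.07341.
18. A. V. Tkachenko, *Thermodynamic cost of inference and learning in physical neural networks*, arXiv:2503.09980.
19. J. Hnybida and S. Verret, *Minimal-dissipation learning for energy-based models*, arXiv:2510.03137.
20. H. H. Barrett and S. F. Jacobs, Opt. Lett. **4**, 190 (1979).
21. T. Chen, E. B. Fox and C. Guestrin, *Stochastic gradient Hamiltonian Monte Carlo*, ICML (2014).
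22. T. Lelièvre and G. Stoltz, Acta Numerica **25**, 681 (2016).
23. E. H. Lieb, Commun. Math. Phys. **31**, 327 (1973).
24. C.-K. Li and R. Mathias, Numer. Math. **81**, 377 (1999).
25. P. Pickl, Lett. Math. Phys. **97**, 151 (2011).
26. R. Exel and T. A. Loring, Proc. Amer. Math. Soc. **106**, 913 (1989).
27. W. P. Su, J. R. Schrieffer and A. J. Heeger, Phys. Rev. Lett. **42**, 1698 (1979).
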